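# Fitting a Gaussian Graphical Model from Two Observations: Buhl's Cycle Condition Is Not Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak maximum likelihood threshold of a graph is the smallest number of observations from which the maximum likelihood estimate of its Gaussian graphical model exists with positive probability. Threshold two requires Buhl's cycle condition, which says that the graph underlies a Hasse diagram. Bernstein, Dewar, Gortler, Nixon, Sitharam and Theran conjectured that this condition is also sufficient. We disprove the conjecture. The Hoffman–Singleton graph is a counterexample, and graphs satisfying the condition attain every threshold. Moreover, deciding whether the threshold is two is NP-hard even when the condition holds and a witness for it is supplied.

We also prove that the threshold is at most the integer part of the circular chromatic number. The conjecture therefore holds below circular chromatic number three, and it fails at three. Finally, we construct $n$-vertex graphs of threshold two with chromatic number at least $n^{2/7-o(1)}$, and others whose complements have Lovász number at least $n^{1/5-o(1)}$. The latter show that no function of the inertia bound controls the Lovász number.

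## 1 Introduction

Gaussian graphical models are a standard tool for learning dependence structure from high-dimensional data. Given a graph $G$ on $n$ vertices, the model consists of the centered Gaussian distributions on $\mathbb R^n$ whose precision matrices vanish on the non-edges of $G$ [8]. Sparsity can allow the maximum likelihood estimate (MLE) to exist with far fewer than $n$ observations. The number needed for it to exist almost surely is the *maximum likelihood threshold*. The number needed for it to exist with positive probability is the *weak maximum likelihood threshold* $\operatorname{wmlt}(G)$ [10]. Below the weak threshold, unregularized estimation fails on every dataset.

The weak threshold is one exactly for edgeless graphs, so the first substantive case is two. Buhl [6] solved this case for cycles. Gross and Sullivant [10] deduced a necessary condition for general graphs, called *Buhl's cycle condition*: there must be an acyclic orientation in which no edge joins the endpoints of a longer directed path. Bernstein et al. [2, Sec. 8] conjectured that every graph with at least one edge that satisfies this condition has weak threshold two.

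Our approach is geometric. Two observations can suffice exactly when the vertices can be placed in Minkowski space so that every edge has unit timelike length. Buhl's condition is then a consequence of the reverse triangle inequality. This condition detects only obstructions carried by a single cycle. Expanders carry averaged versions of the same obstructions, even when they contain no short cycles.

### 1.1 Contribution of this paper

We study the following question.

> Which Gaussian graphical models can be fitted from two observations, and can they be recognized from orientations or colorings of the graph?

We obtain four results.

1. **The conjecture is false** (Thm. 1). The Hoffman–Singleton graph is a counterexample on 50 vertices. For every $k\ge3$, some graph satisfies Buhl's condition and has $\operatorname{wmlt}=\chi=k$.
2. **It fails first at circular chromatic number three** (Thm. 2). We improve the bound $\operatorname{wmlt}\le\chi=\lceil\chi_c\rceil$ of [10] to $\operatorname{wmlt}\le\lfloor\chi_c\rfloor$.
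3. **It has no efficient repair unless P = NP** (Thm. 3). Threshold two is NP-hard to recognize among graphs supplied with an orientation witnessing Buhl's condition.
4. **Two observations can suffice despite polynomially many colors** (Thm. 4). Threshold two is compatible with $\chi(G)\ge n^{2/7-o(1)}$, and with $\vartheta(\overline G)\ge n^{1/5-o(1)}$.

### 1.2 Related works

The almost-sure threshold has been studied through algebraic geometry and rigidity theory [2, 3, 10, 20]. For the weak threshold, general upper bounds come from colorings [10] and from Euclidean unit-distance representations [2]. The latter bound becomes an equality once negative directions are allowed (Prop. 1).

Our lower bounds build on work about Cvetković's inertia bound. Kwan and Wigderson [11] brought matrix scaling to that problem. Tang, Zhang and Elphick [18] showed that a spectral expander in the complement forces the inertia bound to be large. Lem. 1 is a version of their expander bound, proved with a normalization in the spirit of Forster [9]. We need it with strict inequality and for irregular graphs. For Thm. 3, we extend the argument to a setting where some zero entries are replaced by sign information. Tang et al. also showed that the Lovász number can be exponential in the inertia bound, which is the largest earlier separation we know of.

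Brightwell [4] proved that recognizing Buhl's condition itself is NP-hard. We use the idea, familiar from that work, of storing a bit in the orientation of a 5-cycle. Suk and Tomon [17] constructed Hasse diagrams with chromatic number $\Omega(n^{1/4})$.

Fourier methods for coloring indefinite quadratic spaces appear in Bardestani and Mallahi-Karai [1], who treat Borel colorings. Davies [7] proved that the unit-distance graph of $x^2+y^2-z^2$ has infinite chromatic number. By Prop. 1, that result concerns three observations.

## 2 Setup

Graphs are finite and simple. We write $J$ for an all-ones matrix, $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$ for the operator norm. A real symmetric matrix has a spectral decomposition $B=B_+-B_-$ with $B_\pm\succeq0$ and $B_+B_-=0$. We set $n_+(B)=\operatorname{rank}B_+$.

**Existence of the MLE.** Let the columns of $P\in\mathbb R^{n\times d}$ be the observations. The MLE exists if and only if some positive definite matrix agrees with $PP^\top$ on the diagonal and on the edges of $G$ [8, 20].

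**Buhl's cycle condition.** In an oriented graph, a cycle is *stretched* if it consists of a path $v_1\to\cdots\to v_r$, with $r\ge3$, and the edge $v_1\to v_r$. A *Buhl orientation* is an acyclic orientation without stretched cycles. The condition asks that one exist. It holds whenever the girth exceeds $\chi(G)$: orient each edge toward its larger color, so that directed paths have at most $\chi(G)$ vertices.

**Fitting matrices and unit representations.** A symmetric matrix *fits* $G$ if its diagonal is positive and it vanishes on the edges of $G$. Let $\mathbb R^{a,b}$ denote $\mathbb R^a\times\mathbb R^b$ with the form
$$Q(t,y)=|t|^2-|y|^2.$$
A *unit representation* assigns points $z_i$, not necessarily distinct, to the vertices so that $Q(z_i-z_j)=1$ on every edge.

The following reformulations are proved in Appendix B.

**Proposition 1.** *For $d\ge1$, the following are equivalent.*

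- *(a) $\operatorname{wmlt}(G)\le d$.*
- *(b) Some matrix $B$ fitting $G$ has $n_+(B)\le d$.*
- *(c) $G$ has a unit representation in $\mathbb R^{d-1,b}$ for some $b$.*
- *(d) Some symmetric matrix vanishing on the diagonal and on the edges of $G$ has at most $d$ nonnegative eigenvalues.*

The least $d$ in (d) is the inertia bound of $\overline G$, with real weights.

**Remark 1.** Call $(t,y)\in\mathbb R^{1,b}$ *future* if $t>|y|$. For future vectors $u,v$, apply Cauchy–Schwarz to $(\sqrt{Q(u)},y_u)$ and $(\sqrt{Q(v)},y_v)$. This gives $t_ut_v-y_u\cdot y_v\ge\sqrt{Q(u)Q(v)}$, and hence
$$\sqrt{Q(u+v)}\ge\sqrt{Q(u)}+\sqrt{Q(v)},\qquad Q(u-v)\le0\ \text{ if }Q(u)=Q(v).\tag{1}$$
Orienting a unit representation in $\mathbb R^{1,b}$ by increasing $t$ therefore gives a Buhl orientation. This recovers the necessary condition of [10].

## 3 Counterexamples from spectral expansion

We begin with a certificate that rules out all datasets of a given size. For $\Lambda>0$, consider symmetric $n\times n$ matrices $M$ satisfying
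$$M\succeq\frac{\Lambda}{n}J,\qquad x^\top Mx\le|x|^2\quad\text{for all }x\perp\mathbf 1.\tag{2}$$

**Lemma 1.** *Suppose that $M$ satisfies (2), that $M_{ii}<1$ for all $i$, and that $M_{ij}=0$ for all distinct nonadjacent $i,j$. Then $\operatorname{wmlt}(G)>\Lambda$.*

**Theorem 1.**

1. *The Hoffman–Singleton graph satisfies Buhl's cycle condition and has weak threshold at least three.*
2. *For all integers $g\ge k\ge3$, there is a graph with at most $k^{O(g)}$ vertices and girth greater than $g$ that satisfies Buhl's cycle condition and has $\operatorname{wmlt}(G)=\chi(G)=k$.*

For the Hoffman–Singleton graph, the certificate has $\Lambda=2$ exactly, so the strict inequality in Lem. 1 is essential. Taking $g=k$ in the second part gives $n$-vertex graphs that satisfy the condition and require $\Omega(\log n/\log\log n)$ observations. The proofs are in Appendix B.

## 4 An upper bound from circular colorings

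We next locate where the conjecture starts to fail. A *circular $r$-coloring* maps the vertices to $\mathbb R/r\mathbb Z$ so that adjacent vertices are at distance at least one. The infimum of the feasible $r$ is the circular chromatic number $\chi_c(G)$. It satisfies $\chi(G)=\lceil\chi_c(G)\rceil$ [21].

**Theorem 2.** *Every graph with an edge satisfies $\operatorname{wmlt}(G)\le\lfloor\chi_c(G)\rfloor$.*

The proof, in Appendix C, represents each vertex by the first Dirichlet eigenfunction of a unit arc. Such test functions are a classical device in packing bounds [22].

**Corollary 1.** *The conjecture holds for all graphs with $\chi_c<3$. It fails for graphs with $\chi_c=3$ and arbitrarily large girth.*

Indeed, the graphs of Thm. 1 with $k=3$ satisfy $3=\operatorname{wmlt}\le\chi_c\le\chi=3$.

## 5 Hardness under Buhl's cycle condition

One might hope to recover a characterization by adding a second test, such as the absence of the certificate in Lem. 1. The next result excludes every polynomial-time test, unless P = NP.

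**Theorem 3.** *Given a graph $G$ together with a Buhl orientation, it is NP-hard to distinguish the following cases.*

- *$G$ has an edge and a homomorphism to $C_5$, so that $\operatorname{wmlt}(G)=2$.*
- *$\operatorname{wmlt}(G)\ge3$.*

The reduction first builds a graph in which an unsatisfiable instance forces a short stretched cycle. It then takes the product with a fixed expander of large girth, which supplies a Buhl orientation for every instance. The main step shows that a stretched cycle remains an obstruction when its vertices are replaced by sets and its edges by expanders. The proof is in Appendix D.

## 6 Threshold two with large chromatic number and Lovász $\vartheta$

Colorings bound the weak threshold from above. We now show that neither $\chi(G)$ nor its relaxation $\vartheta(\overline G)$ gives a growing lower bound.

The first step allows approximate edge lengths. Le, Zhao and Weber [12, Lem. 2] absorb edge errors of an orthogonal representation into extra coordinates, at a cost proportional to the maximum degree. We use the same device with an operator-norm cost.

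**Lemma 2.** *Let $z_i\in\mathbb R^{1,b}$. Suppose that a symmetric matrix $R$ has zero diagonal, satisfies $R_{ij}=Q(z_i-z_j)-1$ on the edges of $G$, and has $\|R\|<1$. Then $\operatorname{wmlt}(G)\le2$.*

**Theorem 4.** *There are two sequences of $n$-vertex graphs, with $n\to\infty$ and $\operatorname{wmlt}(G)=2$, that satisfy respectively*
$$\chi(G)\ge n^{2/7-o(1)}\qquad\text{and}\qquad\vartheta(\overline G)\ge n^{1/5-o(1)}.$$

The vertices are random points of $\mathbb R^{1,2}$, joined when their difference lies in a thin shell around the unit hyperboloid. One Fourier identity controls both the independent sets and the error matrix $R$. The proofs are in Appendix E.

**Corollary 2.** *There are $n$-vertex graphs with inertia bound two and Lovász number at least $n^{1/5-o(1)}$.*

This follows by taking complements and applying Prop. 1(d). By Rem. 1, the first sequence in Thm. 4 also improves the exponent $1/4$ of [17] for Hasse diagrams. If threshold two is not required, the same proof gives exponent $1/3-o(1)$ (Rem. 2).

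## 7 Discussion and Conclusion

Buhl's cycle condition does not characterize the models that can be fitted from two observations. It does not bound the weak threshold by any constant, and the decision problem remains hard when the condition is known to hold. Circular colorings give a sufficient condition, although graphs of threshold two can be very far from satisfying it.

**Limitations and future work.** The largest weak threshold under Buhl's condition lies between $\Omega(\log n/\log\log n)$ and the bound $O(\sqrt n)$ obtained by coloring triangle-free graphs. We do not know whether it is polynomial. We have not determined the smallest counterexample or the optimal exponents in Thm. 4. Our upper bounds show that the MLE exists with positive probability, and they do not estimate that probability.

## Appendix A. Short preliminaries on expanders and sampling

We collect three published tools.

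**Fact A (expanders of large girth [15]).** *For integers $D_0,g,K\ge2$, there is a $D$-regular graph $H$ with $D\ge D_0$ and girth greater than $g$, on $\nu\le(KD_0)^{O(g)}$ vertices, such that $K$ divides $\nu$ and its adjacency matrix satisfies*
$$\Big\|A_H-\frac D\nu J\Big\|\le2\sqrt D.$$

To obtain this form, take the least prime $p\equiv1\pmod{4D_0}$ and the least prime $q\equiv1\pmod{4Kp^g}$. By quadratic reciprocity, $p$ is a square modulo $q$. The graph $X^{p,q}$ of [15] is then a non-bipartite Ramanujan graph of degree $p+1$, order $q(q^2-1)/2$, and girth at least $2\log_pq$. Linnik's theorem bounds its size.

**Fact B (random principal submatrices [19, Thm. 1.1]).** *Let $X$ be a symmetric $N\times N$ matrix, $N\ge3$. Let $V$ contain each index independently with probability $\delta$. For an absolute constant $C$,*
$$\mathbb E\|X[V]\|\le C\Big(\log N\,\max_{u,v}|X_{uv}|+\sqrt{\delta\log N}\,\max_u|Xe_u|+\delta\|X\|\Big).$$

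**Fact C (the Kleitman–Winston lemma [16, Lem. 1]).** *Let $q,N_1$ be positive integers and $\beta\in[0,1]$, with $N_1\ge e^{-\beta q}N$. Suppose that every set $U$ of at least $N_1$ vertices in an $N$-vertex graph spans at least $\beta\binom{|U|}2$ edges. Then, for every $m\ge0$, the graph has at most $\binom Nq\binom{N_1}m$ independent sets of size $q+m$.*

## Appendix B. Proofs for the setup and the counterexamples

We first prove the reformulations, then a matrix inequality that is also used in Appendix D.

**Proof of Prop. 1.** Call $P\in\mathbb R^{n\times d}$ *good* if some $S\succ0$ agrees with $PP^\top$ on the diagonal and edges. The good matrices form an open set, and appending zero columns preserves goodness. Gaussian data have an everywhere positive density. Thus (a) holds exactly when a good $P$ exists.

*(a) ⇒ (c).* By openness, choose a good $P$ whose last column has no zero entry. Rescale the rows of $P$, and the rows and columns of $S$, so that the rows of $P$ are $(t_i,1)$. For small $\varepsilon>0$, write $S-\varepsilon I$ as the Gram matrix of vectors $y_i$. On every edge,
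$$|y_i-y_j|^2=S_{ii}+S_{jj}-2S_{ij}-2\varepsilon=|t_i-t_j|^2-2\varepsilon.$$
Take $z_i=(t_i,y_i)/\sqrt{2\varepsilon}$.

*(c) ⇒ (b).* For any points $z_i=(t_i,y_i)\in\mathbb R^{d-1,b}$, put $a_i=\frac12-Q(z_i)$. Then
$$1-Q(z_i-z_j)=\Big[2t_i\cdot t_j+\tfrac12(a_i+1)(a_j+1)\Big]-\Big[2y_i\cdot y_j+\tfrac12(a_i-1)(a_j-1)\Big].\tag{3}$$
Both brackets are positive semidefinite, and the first has rank at most $d$. So this matrix has $n_+\le d$. For a unit representation, it fits $G$.

*(b) ⇒ (a).* Write $B_+=PP^\top$ with $d$ columns. The matrix $S=B_-+\operatorname{diag}(B)$ is positive definite and agrees with $B_+$ on the diagonal and edges.

*(a) ⇒ (d) ⇒ (b).* The matrix $PP^\top-S$ vanishes on the diagonal and edges. It is negative definite on $\ker P^\top$, which has codimension at most $d$. Finally, if $A$ is as in (d), then $A+\varepsilon I$ satisfies (b) for small $\varepsilon>0$. ∎

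**Lemma 3.** *Let $B$ be a symmetric $n\times n$ matrix with positive diagonal and $n_+(B)\le d$. After replacing $B$ by $XBX$ for a suitable positive diagonal matrix $X$, we have $(B_+)_{ii}=1$ for all $i$. With this normalization, every $M$ satisfying (2) obeys*
$$\frac{\Lambda n}{d}\le n-\operatorname{tr}B+\langle M,B_+\circ B\rangle.\tag{4}$$

**Proof.** The function
$$\tau(A)=\operatorname{tr}A_+=\max_{0\preceq Y\preceq I}\langle Y,A\rangle$$
is continuous, is monotone in the semidefinite order, and is at least every diagonal entry of $A$. Minimize $\tau(XBX)$ over positive diagonal $X$ of determinant one. Since $\tau(XBX)\ge X_{ii}^2B_{ii}$, the sublevel sets are compact and a minimum exists. Replace $B$ by the minimizing matrix. This preserves $n_+(B)$.

For every feasible $X$, we have $XBX\preceq XB_+X$. Hence
$$\sum_i(B_+)_{ii}\le\tau(XBX)\le\sum_iX_{ii}^2(B_+)_{ii}.$$
The numbers $(B_+)_{ii}\ge B_{ii}$ are positive. Choosing $X_{ii}^2$ proportional to $1/(B_+)_{ii}$ shows that their arithmetic mean is at most their geometric mean. They are therefore equal, and a scalar rescaling makes them one.

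The matrix $Z=B_+\circ B_-$ is positive semidefinite, and $\mathbf 1^\top Z\mathbf 1=\operatorname{tr}(B_+B_-)=0$. Its range thus lies in $\mathbf 1^\perp$, so
$$\langle M,Z\rangle\le\operatorname{tr}Z=n-\operatorname{tr}B.$$
The matrix $B_+\circ B_+$ is also positive semidefinite, and $B_+$ has trace $n$ and rank at most $d$. Therefore
$$\langle M,B_+\circ B_+\rangle\ge\frac\Lambda n\operatorname{tr}(B_+^2)\ge\frac{\Lambda n}{d}.$$
Since $B_+\circ B_+=Z+B_+\circ B$, inequality (4) follows. ∎

**Proof of Lem. 1.** Let $d=\operatorname{wmlt}(G)$. Take $B$ from Prop. 1(b) and normalize it by Lem. 3. It still fits $G$. For $i\ne j$, one of $M_{ij}$ and $B_{ij}$ vanishes. Thus
$$\langle M,B_+\circ B\rangle=\sum_iM_{ii}B_{ii}<\operatorname{tr}B,$$
and (4) gives $d>\Lambda$. ∎

**Proof of Thm. 1, part 1.** The Hoffman–Singleton graph is connected and 7-regular, has girth five, and has adjacency eigenvalues $7,2,-3$. It has an independent set of 15 vertices whose removal leaves the graph on the triples of $\{1,\dots,7\}$, with disjoint triples adjacent [5, Sec. 13.1].

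Color a triple $e$ by $\min(3,\min e)$. This is proper, because any two triples in $\{3,\dots,7\}$ meet. Give the independent set a fourth color. The girth exceeds the number of colors, so Buhl's condition holds.

Let $A$ be the adjacency matrix and put $M=(A+3I)/5$. This matrix has eigenvalue $2$ on $\mathbf 1$, eigenvalues $0$ and $1$ on $\mathbf 1^\perp$, and diagonal $3/5$. Lem. 1 gives $\operatorname{wmlt}>2$. ∎

**Proof of Thm. 1, part 2.** Take $H$ from Fact A with $K=k$ and $D_0=64k^4$. Partition its $\nu$ vertices into $k$ equal parts, and delete the edges within parts. The resulting graph $G$ is $k$-colorable and has girth greater than $g\ge k$. It therefore satisfies Buhl's condition.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on each part. Zeroing the diagonal blocks of a matrix at most doubles its norm. Hence
$$\frac kDA_G=\frac k\nu J-\Pi+F,\qquad\|F\|\le\frac{4k}{\sqrt D}\le\varepsilon:=\frac1{2k}.$$
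Set
$$M=\frac{(k/D)A_G+(1+\varepsilon)I}{1+2\varepsilon}.$$
Since $0\preceq(I-\Pi)+(F+\varepsilon I)\preceq(1+2\varepsilon)I$, this matrix satisfies (2) with $\Lambda=k/(1+2\varepsilon)>k-1$. Its diagonal entries are less than one. Lem. 1 gives $\operatorname{wmlt}(G)\ge k$.

Conversely, the matrix indicating equality of colors in an optimal coloring fits $G$ and has rank $\chi(G)$. Thus $\operatorname{wmlt}(G)\le\chi(G)\le k$. ∎

## Appendix C. Proof of the circular coloring bound

**Proof of Thm. 2.** Let $k=\lfloor\chi_c(G)\rfloor$, and fix a circular $r$-coloring with $2\le r<k+1$. Let $c_v\in\mathbb R$ represent the color of $v$. Choose $\omega$ with
$$\pi<\omega<\pi(k+1)/r.$$
Consider the real, continuous, piecewise smooth functions satisfying $f(x+r)=(-1)^{k-1}f(x)$. On this space define
$$\mathcal B(f,g)=\int_0^r(\omega^2fg-f'g')\,dx.$$

These functions have Fourier expansions in the modes $e^{i\pi jx/r}$ with $j\equiv k-1\pmod2$. Requiring the coefficients with $|j|\le k-1$ to vanish imposes $k$ real linear conditions. Every remaining mode has $|j|\ge k+1$, and hence frequency greater than $\omega$. By Parseval's identity, $\mathcal B$ is nonpositive on a subspace of codimension $k$.

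Let $f_v(x)=\cos\pi(x-c_v)$ for $|x-c_v|\le\frac12$, and $f_v(x)=0$ for $\frac12\le|x-c_v|\le\frac r2$. Extend $f_v$ by the periodicity rule, and set $B_{uv}=\mathcal B(f_u,f_v)$. Then $n_+(B)\le k$ and $B_{vv}=(\omega^2-\pi^2)/2>0$. The supports of adjacent vertices have disjoint interiors, so $B$ vanishes on edges. Apply Prop. 1. ∎

## Appendix D. Proofs for the hardness section

In the product $F\times H$, the vertices $(a,i)$ and $(b,j)$ are adjacent when $ab\in E(F)$ and $ij\in E(H)$. The *fiber* of $a$ is $\{a\}\times V(H)$.

Fix an integer $K\ge2$. Let $H$ be a $D$-regular graph on $Km$ vertices with
$$D\ge(200K)^2,\qquad\Big\|A_H-\frac D{Km}J\Big\|\le2\sqrt D.\tag{5}$$

**Lemma 4.** *Let $(z_i)$ be a unit representation of $F\times H$ in $\mathbb R^{1,b}$. Let $a_1,\dots,a_r$ be a cycle of $F$, with $r\in\{4,5\}$. There are no $m$-element subsets $U_1,\dots,U_r$ of the respective fibers such that $t_i\le t_j$ whenever $i\in U_p$, $j\in U_q$ and $p<q$.*

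**Proof.** Suppose such sets exist. For $p,q$ adjacent on the cycle, let $W_{pq}$ be $K/D$ times the biadjacency matrix between $U_p$ and $U_q$. By (5),
$$\|W_{pq}-J/m\|\le\varepsilon:=1/100.$$
Since $J/m$ is an orthogonal projection, a product of at most three such matrices is within $(1+\varepsilon)^3-1\le4\varepsilon$ of $J/m$.

Define $B_{ij}=1-Q(z_i-z_j)$ on the $n=3m$ vertices of $U_1\cup U_{r-1}\cup U_r$. By (3), $n_+(B)\le2$. Normalize $B$ by Lem. 3, which preserves the signs of its entries.

*Sign information.* For each pair of these three sets, we find nonnegative $m\times m$ matrices $W^-$ and $W^+$, both within $4\varepsilon$ of $J/m$, such that the corresponding block of $B$ satisfies
$$B_{ij}\le0\ \text{ where }W^-_{ij}>0,\qquad B_{ij}\ge0\ \text{ where }W^+_{ij}>0.\tag{6}$$
For the pairs $(1,r)$ and $(r-1,r)$, take $W^\pm=W_{pq}$, since $B$ vanishes on edges. For $(1,r-1)$, take
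$$W^-=W_{12}\cdots W_{r-2,r-1},\qquad W^+=W_{1r}W_{r,r-1}.$$
If $W^-_{ij}>0$, then $z_j-z_i$ is a sum of at least two future unit vectors, so $Q(z_i-z_j)\ge4$ by (1). If $W^+_{ij}>0$, then $z_j-z_i$ is a difference of two future unit vectors, so $Q(z_i-z_j)\le0$. This proves (6).

*Averaging.* Put $X^\pm=(J\pm B_+)\circ B$. Expanding $B=B_+-B_-$ writes each $X^\pm$ as a difference of two positive semidefinite matrices with diagonal entries at most $2$. By Gram factorization, each $m\times m$ block of $X^\pm$ has trace norm at most $4m$.

Since $|(B_+)_{ij}|\le1$, (6) gives $\langle W^-,X^+\rangle\le0\le\langle W^+,X^-\rangle$ on each of the three blocks. Replacing $W^\pm$ by $J/m$ changes these inner products by at most $16\varepsilon m$. Thus, on each block,
$$\langle J/m,B_+\circ B\rangle=\tfrac12\langle J/m,X^+-X^-\rangle\le16\varepsilon m.$$

*Contradiction.* Let $M=I+3J/n-\Pi$, where $\Pi$ projects onto vectors that are constant on each of the three sets. This matrix satisfies (2) with $\Lambda=3$. Its diagonal blocks are identities, and its six other blocks equal $J/m$. Therefore
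$$\langle M,B_+\circ B\rangle\le\operatorname{tr}B+96\varepsilon m=\operatorname{tr}B+0.32\,n.$$
Inequality (4) now gives $1.5\,n\le1.32\,n$, a contradiction. ∎

**Lemma 5.** *Given a unit representation of $F\times H$ in $\mathbb R^{1,b}$, order the vertices of $F\times H$ by $t$, breaking ties by a fixed rule. Choose one uniformly random representative from each fiber, independently, and orient $F$ by the order of the representatives. For any cycle $a_1,\dots,a_r$ with $r\in\{4,5\}$,*
$$\Pr[a_1\to\cdots\to a_r]\le20/K.$$

**Proof.** Split each fiber into $K$ consecutive blocks of size $m$. Each block spans an interval of the total order.

For two fibers, at most $2K$ pairs of these intervals overlap. Indeed, in an overlapping pair the smaller right endpoint lies in the other interval, and each endpoint lies in at most one interval of the other fiber. So, except with probability $\binom r2\cdot2/K\le20/K$, the blocks containing the $r$ representatives span disjoint intervals. In that case, Lem. 4 prevents them from appearing in increasing order. ∎

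**Proof of Thm. 3.** We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-hard [13]. An instance is a nonempty family of triples covering a set $[q]$. It is satisfiable if there are signs $s_a\in\{\pm1\}$ with $s_a+s_b+s_c\in\{\pm1\}$ on every triple.

*Construction.* Let $u_1,\dots,u_q$ be the standard basis of $\mathbb Z_5^q$. For a triple $e=\{a,b,c\}$, let $F_e$ have as vertices the 125 vectors supported on $e$. Join $x$ to $x+v$ for each of the four generators
$$v\in\{u_a,\ u_b,\ u_c,\ u_a+u_b+u_c\}.$$
Let $F$ be the union of the graphs $F_e$.

Set $K=4000\cdot125^5$. Fix a graph $H$ satisfying (5) whose girth exceeds $D+1$. Such a graph exists because the construction in Fact A chooses the degree before the girth. Since $\chi(H)\le D+1$, it has a Buhl orientation. The graph $H$ does not depend on the instance.

Output $G=F\times H$, with each edge oriented like its image in $H$. This orientation is acyclic. Directed paths project to directed paths of the same length, so a stretched cycle would project to a stretched cycle. We have therefore produced a Buhl orientation in polynomial time.

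*Completeness.* If $s$ satisfies the instance, then $x\mapsto\sum_as_ax_a\in\mathbb Z_5$ is a homomorphism from $F$ to $C_5$. Composing with the projection gives one from $G$ to $C_5$. Thus $\chi_c(G)\le5/2$, and Thm. 2 gives $\operatorname{wmlt}(G)=2$.

*Soundness.* Suppose $\operatorname{wmlt}(G)\le2$. Use Prop. 1 and Lem. 5 to obtain a random acyclic orientation of $F$. Let $\mathcal E_e$ be the event that $F_e$ has no stretched cycle of length four or five. There are at most $2\cdot125^5$ relevant vertex sequences, so $\Pr[\mathcal E_e]\ge0.99$.

For an edge $xy$, set $\sigma(x,y)=1$ if $x\to y$, and $\sigma(x,y)=-1$ otherwise. On $\mathcal E_e$, the sum of $\sigma$ around any 4-cycle of $F_e$ is zero, and the sum around any 5-cycle is $\pm1$. For a generator $v$, put
$$\Phi_v(x)=\sum_{j=0}^4\sigma\big(x+jv,\ x+(j+1)v\big).$$

Assume $\mathcal E_e$ holds. For another generator $v'$, sum over the five 4-cycles between the $v$-lines through $x$ and $x+v'$. This gives $\Phi_v(x)=\Phi_v(x+v')$. Hence $\Phi_v$ is a constant sign on $F_e$, and $\sum_x\sigma(x,x+v)=25\Phi_v$. Next sum over all the 4-cycles
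$$x,\quad x+u_a,\quad x+u_a+u_b,\quad x+u_a+u_b+u_c.$$
Writing $S_a=\Phi_{u_a}(0)$, we obtain
$$S_a+S_b+S_c=\Phi_{u_a+u_b+u_c}\in\{\pm1\}\qquad\text{on }\mathcal E_e.\tag{7}$$

The random variable $S_a$ does not depend on the choice of triple containing $a$. For such a triple $e=\{a,b,c\}$, it is independent of $\Phi_{u_a}(u_b)$, because the two cycles are vertex-disjoint. These two variables equal a common sign with probability at least $0.99$. By independence, some fixed sign $s_a$ has $\Pr[S_a=s_a]\ge0.99$.

For each triple, $\mathcal E_e$ and the three equalities $S_a=s_a$, $S_b=s_b$, $S_c=s_c$ hold together with probability at least $0.96$. By (7), the signs $s$ satisfy every triple. ∎

## Appendix E. Proofs for the graphs of threshold two

We prove the correction lemma, compute the Fourier transform of a hyperboloid shell, and then discretize and sample it. Constants in this appendix are absolute.

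**Proof of Lem. 2.** Add the negative semidefinite matrix $R-\|R\|I$ to the matrix in (3). The sum has at most two positive eigenvalues. It vanishes on edges, and its diagonal is $1-\|R\|>0$. Apply Prop. 1. ∎

The next computation is a form of the classical Sommerfeld identity.

**Lemma 6.** *Let $g$ be a real continuous function supported in $[1/2,3/2]$. For $\varepsilon>0$, define $\phi(t,y)=g(Q(t,y))e^{-\varepsilon|t|}$ on $\mathbb R^{1,2}$. Let $w=\sqrt{(\varepsilon+i\omega)^2+|\xi|^2}$, with $\operatorname{Re}w>0$. Then the Fourier transform $\widehat\phi(\omega,\xi)=\int\phi\,e^{-i(\omega t+\xi\cdot y)}$ satisfies*
$$\Big|\widehat\phi(\omega,\xi)-2\pi\operatorname{Re}(1/w)\int g\Big|\le8\int|g|.$$

**Proof.** Put
$$L(a,b)=\int_{t>0}g(Q(t,y))\,e^{-at-b\cdot y}\,dt\,dy.$$
For fixed $t$, polar coordinates give $\int g(t^2-|y|^2)\,dy=\pi\int_{s\le t^2}g(s)\,ds$. Thus, for $a>0$,
$$L(a,0)=\Psi(a):=\pi\int g(s)\frac{e^{-a\sqrt s}}a\,ds.$$
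Lorentz boosts preserve $Q$, volume and the future cone. Hence $L(a,b)=\Psi\big(\sqrt{a^2-|b|^2}\big)$ for real $a>|b|$.

Fix $\xi$ and a real $a>|\xi|$. Since $|y|\le t$ on the support, both sides of
$$L(a,\zeta\xi)=\Psi\big(\sqrt{a^2-\zeta^2|\xi|^2}\big)$$
are holomorphic in $\zeta$ for $|\zeta||\xi|<a$. They agree for real $\zeta$, and therefore at $\zeta=i$. Both sides of the resulting identity are holomorphic in $a$ for $\operatorname{Re}a>0$, because $a^2+|\xi|^2$ then avoids $(-\infty,0]$. So $L(\varepsilon+i\omega,i\xi)=\Psi(w)$.

As $\phi$ is even, $\widehat\phi=2\operatorname{Re}\Psi(w)$. Finally,
$$\frac{e^{-w\sqrt s}}w=\frac1w-\int_0^{\sqrt s}e^{-wx}\,dx.$$
The last integral has modulus at most $\sqrt{3/2}$, and $2\pi\sqrt{3/2}<8$. ∎

**A finite host graph.** Let $T$ be a large integer, and let $T^{-2}\le\eta\le1/4$. Divide the cube $[-T/2,T/2]^3\subset\mathbb R^{1,2}$ into $N=(T/h)^3$ cells of side $h=T^{-10}$, with centers $z_u=(t_u,y_u)$. Define
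$$g_0(1+x)=\max(0,1-|x|/\eta),\qquad g_1(1+x)=\operatorname{sign}(x)\max\big(0,\min(|x|,2\eta-|x|)\big).$$
Then $\int g_0=\eta$, $\int g_1=0$ and $\int|g_1|=2\eta^2$. Set
$$W_{uv}=g_0(Q(z_u-z_v))\,e^{-|t_u-t_v|/T},\qquad R_{uv}=g_1(Q(z_u-z_v)).$$
Both matrices have zero diagonal, with $0\le W_{uv}\le1$ and $|R_{uv}|\le\eta$. Let $\Gamma$ have the edges $uv$ with $W_{uv}>0$. On these edges, $R_{uv}=Q(z_u-z_v)-1$.

**Lemma 7.** *Put $\kappa=\eta h^{-3}$. There are constants $c,C>0$ such that:*

1. *each row of $W$ and $R$ has at most $C\kappa T$ nonzero entries;*
2. *$W\succeq-C\kappa I$ and $\|R\|\le C\eta\kappa$;*
3. *$\mathbf 1_U^\top W\mathbf 1_U\ge c\,\kappa T|U|^2/N-C\kappa|U|$ for every vertex set $U$.*

**Proof.** If entry $(u,v)$ is nonzero, every point $z$ of cell $v$ satisfies $|Q(z-z_u)-1|\le2\eta+O(Th)\le3\eta$. The set $\{|Q-1|\le3\eta,\ |t|\le T\}$ has volume at most $12\pi\eta T$. This proves the first claim.

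Let $\phi_0=g_0(Q)e^{-|t|/T}$. Lem. 6 gives $\widehat\phi_0\ge-8\eta$ everywhere. On the frequency ball of radius $1/(10T)$, we have $|T^2w^2-1|\le0.21$, so $\operatorname{Re}(1/w)\ge T/2$. On the same ball, every $f\ge0$ supported in the cube has $|\widehat f|\ge\frac12\int f$. Plancherel's identity gives
$$\iint\phi_0(z-z')f(z)f(z')\ge c\eta T^{-2}\Big(\int f\Big)^2-8\eta\int f^2.\tag{8}$$
For real $f$ of arbitrary sign, (8) holds with the first term on the right omitted.

Apply Lem. 6 and Plancherel to $g_1$, and let $\varepsilon\to0$. For $f$ supported in the cube, this gives
$$\Big|\iint g_1(Q(z-z'))f(z)f(z')\Big|\le16\eta^2\int f^2.\tag{9}$$

Now take $f$ constant on cells, and note that $\eta T^{-2}=\kappa T/N$. Inequalities (8) and (9) prove the remaining claims for the matrices obtained by averaging the two kernels over pairs of cells. Both kernels are $O(T/\eta)$-Lipschitz on $[-T,T]^3$. Passing from averages to values at the centers therefore changes each matrix in operator norm by
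$$O(NTh/\eta)=O(h^{-3}T^{-6}/\eta)=O(\eta\kappa).$$
This is absorbed into $C$. ∎

**Proof of Thm. 4.** Write $\ell=\log T$. For a parameter $\Delta\in[T,T^2]$, set
$$\eta=\frac1{\ell\sqrt\Delta},\qquad\delta=\frac\Delta{\kappa T},\qquad n_0=\delta N=\frac{\Delta T^2}\eta.$$
Let $V$ contain each vertex of $\Gamma$ independently with probability $\delta$, and put $G=\Gamma[V]$. Below, "with high probability" refers to $T\to\infty$. With high probability, $n=|V|=(1+o(1))n_0$. Also $\log N=33\ell$.

*The threshold.* Fact B and Lem. 7 give
$$\mathbb E\|R[V]\|=O\big(\eta\,(\ell+\sqrt{\Delta\ell}+\Delta/T)\big)=o(1).$$
By Markov's inequality and Lem. 2, $\operatorname{wmlt}(G)\le2$ with high probability. The graphs below have edges, so their threshold is exactly two.

*The chromatic number.* Take $\Delta=T\ell^2$, so that $n_0=T^{7/2}\ell^4$. By Lem. 7, the density hypothesis of Fact C holds in $\Gamma$ with
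$$N_1=\lceil C_1N/T\rceil,\qquad\beta=c_1\kappa T/N=c_1\Delta/n_0,$$
for suitable constants $C_1\ge1$ and $c_1>0$. Set $q=\lceil\ell/\beta\rceil=O(n_0/(T\ell))$. Then $e^{-\beta q}N\le N_1$.

The expected number of independent sets of size $q+m$ in $G$ is at most
$$\delta^{q+m}\binom Nq\binom{N_1}m\le n_0^q\Big(\frac{e\delta N_1}m\Big)^m.$$
Here $n_0^q=\exp(O(n_0/T))$ and $\delta N_1=O(n_0/T)$. For $m=\lceil C_2n_0/T\rceil$ with $C_2$ large, the expectation tends to zero. With high probability, the independence number is therefore $O(n/T)$, and
$$\chi(G)=\Omega(T)\ge n^{2/7-o(1)}.$$

*The Lovász number.* Now take $\Delta=T^2$, so that $n_0=T^5\ell$. The matrix $W[V]$ is supported on the edges of $G$. By [14, Thm. 6], if it is nonzero then
$$\vartheta(\overline G)\ge1+\frac{\lambda_{\max}(W[V])}{|\lambda_{\min}(W[V])|}.\tag{10}$$

By Lem. 7, the sum of the entries of $W[V]$ has mean $\delta^2\mathbf 1^\top W\mathbf 1=\Omega(n_0\Delta)$. Only pairs of entries sharing a vertex contribute to its variance, which is
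$$O\big(\delta^2N\kappa T+\delta^3N(\kappa T)^2\big)=O(n_0\Delta^2).$$
Chebyshev's inequality gives $\lambda_{\max}(W[V])=\Omega(T^2)$ with high probability.

For the least eigenvalue, write $W=W_0+W_1$, where $W_1$ is the spectral part with eigenvalues greater than $C\kappa$. Then
$$\|W_0\|\le C\kappa,\qquad W_0^2\preceq W^2,\qquad0\preceq W_1\preceq W^2/(C\kappa).$$
The diagonal entries of $W^2$ are $O(\kappa T)$. So the columns of $W_0$ have norm $O(\sqrt{\kappa T})$. The entries of $W_1$, and hence those of $W_0$, are $O(T)$. Fact B yields
$$\mathbb E\|W_0[V]\|=O(T\ell+\sqrt{\Delta\ell}+\Delta/T)=O(T\ell).$$
Since $W[V]\succeq W_0[V]$, we have $\lambda_{\min}(W[V])\ge-T\ell^2$ with high probability. By (10),
$$\vartheta(\overline G)=\Omega(T/\ell^2)\ge n^{1/5-o(1)}.\qquad∎$$

**Remark 2.** The chromatic number argument does not use the relation between $\eta$ and $\Delta$. Take $\eta=1/4$ and $\Delta=T\ell^2$, so that $n_0=4T^3\ell^2$. Every edge has $3/4<Q<5/4$, while (1) gives $Q>3$ for a sum of two or more future edge vectors. Orienting by $t$ thus produces a Hasse diagram with chromatic number $\Omega(T)\ge n^{1/3-o(1)}$.
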